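# An Optimal Square-Root Composition Law for Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Private learning pipelines are built by running many private algorithms, often chosen adaptively, on random batches of one dataset. Under approximate differential privacy, the cost of $k$ such algorithms grows like $\sqrt k$. Under pure differential privacy, the only general bound known was linear in $k$. We determine the optimal pure cost up to constant factors. Suppose that records come from a large finite universe of size $N$, that each algorithm is $\varepsilon_0$-private, and that each batch has sampling rate $q$. Then the cost is
$$
q\cdot\min\left\{k\varepsilon_0,\ \log N+\varepsilon_0\sqrt{k\log N}\right\}.
$$

The upper bound holds for arbitrary algorithms, which may be chosen adaptively and may themselves be interactive. It runs each algorithm once, as a black box, and releases its output unchanged. Only the batches are modified: they are drawn from a random pool of records, which with small probability also holds a heavily sampled fake record. The lower bound holds even against methods that inspect the algorithms, alter their outputs and use unlimited computation.

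## 1 Introduction

Differential privacy (DP) [DMNS06] is useful largely because it composes. An analyst can train a private model, inspect it, choose the next private computation accordingly, and still account for the total privacy loss. Pure $\varepsilon$-DP is the strongest standard form of the guarantee, since it bounds the likelihood ratio of every outcome. It is also the form that composes worst.

We consider a curator who holds a dataset over a finite universe $\mathcal X$ of size $N$. An analyst adaptively submits algorithms $M_1,\dots,M_k$, each $\varepsilon_0$-DP with $\varepsilon_0\le1$. We call them *components*. Each component is to be run on a batch that contains each record independently with probability $q$.

There are two standard ways to account for this process.

- *Basic composition*, combined with amplification by sampling [KLNRS11], gives pure DP with $\varepsilon=O(qk\varepsilon_0)$. Giving the components disjoint random shards achieves the same rate, with $q=1/k$.
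- *Advanced composition* [DRV10] gives $\varepsilon=O(q\varepsilon_0\sqrt{k\log(1/\delta)})$ when this quantity is at most one, but it requires $\delta>0$.

Sharper accounting cannot give the benefits of both, because basic composition is optimal at $\delta=0$ [KOV15]. Purifying the output [BV19, LWMW25] does not help either. It replaces $\log(1/\delta)$ by the length or dimension of the output, which is at least $k$ when all answers are released.

Square-root rates under pure DP are known for linear queries [HT10, Fit26, Zou26], through algorithms designed for that problem. They do not apply to a sequence of learners, tests or selection procedures. To our knowledge, the general question has remained open.

> **Question.** What is the smallest pure privacy parameter with which a curator can serve $k$ arbitrary, adaptively chosen private algorithms at sampling rate $q$?

**Our contributions.** We answer this question up to constants when $\varepsilon\le1$ and the universe is at least polynomially large in $1/(q\varepsilon_0)$. The curator may deviate from honest execution with a small probability $\beta$. This probability affects accuracy only, and privacy holds for every outcome. For $1/N\le\beta\le1/4$, the optimal parameter is of order
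$$
q\cdot\min\left\{k\varepsilon_0,\ \log N+\varepsilon_0\sqrt{k\log N}\right\}.\tag{1}
$$

The rate (1) has three regimes. It is linear in $k$ until $k\approx\log N/\varepsilon_0$. It then stays flat until $k\approx\log N/\varepsilon_0^2$. After that it is the advanced composition bound, with $\log(1/\delta)$ replaced by the bit length of a single record. The length of the outputs plays no role.

1. **A black-box composition theorem for pure DP** (Theorem 1). The curator is online, and its only overhead is sampling the batches. The privacy parameters may be chosen adaptively, and interactive components may be interleaved.
2. **A matching lower bound** (Theorem 2). It covers all three regimes and is not restricted to black-box curators.
3. **Consequences for learning** (Appendix B). Any $k$ pure private learners that each need $m$ samples can be run together, efficiently, on $O(m\sqrt{k\log N}/\varepsilon)$ samples. We also answer $k$ adaptive low-sensitivity queries, which need not be linear, in polynomial time with a $\sqrt k$ dependence.

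**Table 1.** Privacy cost of $k$ adaptive $\varepsilon_0$-DP components at sampling rate $q$, up to constants.

| Method / result | Privacy parameter | Reference / comments |
|---|---|---|
| Basic composition | $qk\varepsilon_0$ | Pure; [DMNS06, KLNRS11] |
| Advanced composition | $q\varepsilon_0\sqrt{k\log(1/\delta)}$ | Not pure; [DRV10] |
| Purifying a $B$-bit transcript | $q\varepsilon_0\sqrt{kB}$, up to logarithms | Pure, but $B\ge k$; [BV19, LWMW25] |
| **This paper** | $q\min\{k\varepsilon_0,\ \log N+\varepsilon_0\sqrt{k\log N}\}$ | **Pure, black-box, optimal** |

**Techniques.** Our starting point is the core-swap unlearning algorithm of Regehr, Kamath and Lowy [RKL26]. There, the run on the retained data reserves a little probability for a region that covers every solution the deleted data could have produced. This cover is what lets them take $\delta=0$.

We move the cover from the space of outputs, which grows with $k$, to the space of records, which does not. With probability $\beta$, the curator guesses a record that might have been deleted and inserts it as a *decoy*. On its own, this bounds the likelihood ratio only by $N/\beta$.

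The new step is to sample the decoy much more often than a real record, at rate $w$ in place of $s$. Because batches are redrawn for every component, the log-likelihood of any transcript is nearly linear in the sampling rate of any one record. A transcript that favors a real copy of $z$ therefore favors a decoy copy about $w/s$ times as strongly. The bound improves from $N/\beta$ to about $(N/\beta)^{s/w}$. Balancing this against the error in linearity gives the square root.

Our lower bounds follow the plan of [RKL26], in which many hard instances collapse to one reference dataset after a bounded number of deletions. We use one family of instances for the square-root regime and another for the first two regimes.

### 1.1 Preliminaries

Logarithms are natural. A dataset is a finite multiset over $\mathcal X$, where $N=|\mathcal X|\ge2$. We write $S+z$ for $S$ with one more copy of $z$.

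A component $M$ receives a dataset $S$ and then holds a dialogue with the analyst. An ordinary algorithm is the case of a single answer. For a dialogue $\tau$, let $M(S)(\tau)$ be the probability, or density, of the answers in $\tau$ given its questions. The component is *$\varepsilon_0$-DP* if, for all $S$, $z$ and $\tau$,
$$
e^{-\varepsilon_0}M(S)(\tau)\le M(S+z)(\tau)\le e^{\varepsilon_0}M(S)(\tau).
$$

The analyst opens components $M_1,M_2,\dots$ adaptively and may interleave finitely many messages to them. If $M_t$ is $\varepsilon_t$-DP, the analyst has *budget $\rho$* when, on every transcript,
$$
\sum_t(e^{\varepsilon_t}-1)^2\le\rho .
$$
In particular, $k$ components with $\varepsilon_t=\varepsilon_0\le1$ fit in the budget $\rho=3k\varepsilon_0^2$.

**Definition 1 (Privacy).** A curator is *$\varepsilon$-DP* for a class of analysts if the following holds for every analyst in the class, every dataset $x$ and every record $z$. The probabilities of any set of transcripts under $x$ and under $x+z$ are within a factor $e^\varepsilon$ of each other.

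We measure utility by closeness to honest execution on random batches.

**Definition 2 (Faithfulness).** A *sampling scheme of rate $q$* is a distribution over subsets of $\{1,2,\dots\}$ that contains each $t$ with probability $q$. Its *ideal curator* draws one such subset independently for each record, and runs $M_t$ on the records whose subset contains $t$. A curator is *$(q,\beta)$-faithful* if there is a scheme of rate $q$ such that, for every dataset and every analyst in the class, the real and ideal transcripts are within total variation distance $\beta$.

Under any scheme, each batch is a Poisson sample of rate $q$. Different batches may be correlated. The definition covers independent batches, one reused batch, and disjoint random shards.

## 2 Upper Bounds for Pure Composition

In this section we give a curator that attains the second term in the minimum (1). Basic composition attains the first.

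**Our algorithm.** The curator first thins the dataset to a secret pool $R$. It also draws a secret multiset $G$ of decoys, which is empty with probability $1-\beta$. Both stay fixed throughout the interaction, and every component gets a fresh batch drawn from them. The decoys stop the analyst from concluding that a record is present. The thinning stops the analyst from concluding that it is absent.

---

**Algorithm 1.** Composition with decoys

**Input:** dataset $x$; parameters $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and $\rho>0$; any $\Lambda\ge\ell+\sqrt{2\rho\ell}$, where $\ell=\log(N/\beta)$.

1. Set $s\gets1/\Lambda$ and $w\gets\min\{1,\sqrt{2\ell/\rho}\}$.
2. Form $R$ by keeping each record of $x$ independently with probability $\varepsilon/2$.
3. Draw $J$ with $\Pr(J=j)=(1-\beta)\beta^j$ for $j\ge0$. Let $G$ consist of $J$ independent uniform elements of $\mathcal X$.
4. When the analyst opens $M_t$, form a batch $S_t$ using fresh independent coins. Include each record of $R$ with probability $s$ and each record of $G$ with probability $w$. Run $M_t(S_t)$ and relay its messages.

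---

**Guarantees of Algorithm 1.**

**Theorem 1 (Main Upper Bound).** *Against analysts with budget $\rho$, Algorithm 1 is $\varepsilon$-DP and $(q,\beta)$-faithful with $q=\varepsilon/(2\Lambda)$. It runs each component once and uses $O(|x|+1)$ random draws per component in expectation. In particular, $k$ components that are $\varepsilon_0$-DP, with $\varepsilon_0\le1$, can be served at rate $q$ with*
$$
\varepsilon=2q\left(\log\frac N\beta+\varepsilon_0\sqrt{6k\log\frac N\beta}\right),
$$
*whenever this quantity is at most $1$.*

The proof has three steps. Lemma 1 shows that the decoys cover any one deleted record. Lemma 2 compares the effect of a record at two sampling rates. Proposition 1 combines them to bound the effect of adding a record to the pool.

**Lemma 1 (Cover).** *For every $z\in\mathcal X$ and every nonnegative function $f$ on multisets,*
$$
\mathbb E f(G+z)\le e^{\ell}\,\mathbb E f(G).
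$$

*Proof.* With probability $\beta/N=e^{-\ell}$, there is at least one decoy and the first decoy is $z$. Given this event, the remaining decoys have the law of $G$, because the geometric distribution is memoryless. Hence $\mathbb Ef(G)\ge e^{-\ell}\,\mathbb Ef(G+z)$. ∎

**Lemma 2 (Comparison of Rates).** *Let $0<s\le w\le1$ and $e^{-\eta}\le1+c\le e^{\eta}$. Then*
$$
\log(1+sc)\le\frac sw\log(1+wc)+\frac{sw}{2}(e^\eta-1)^2 .
$$

*Proof.* Put $a=e^\eta-1$. We claim that $|c|/(1+uc)\le a$ for all $u\in[0,1]$. If $c\ge0$, the left side is at most $c\le a$. If $c<0$, it is at most $|c|/(1+c)=1/(1+c)-1\le a$.

It follows that $g(u)=\log(1+uc)+a^2u^2/2$ is convex on $[0,1]$. Since $g(0)=0$, we get $\log(1+sc)\le g(s)\le(s/w)g(w)$, which is the stated bound. ∎

Fix an analyst with budget $\rho$. By conditioning on its coins, we may assume that it is deterministic. Let $F_R(h)$ be the probability, or density, of the transcript $h$ given the pool $R$. This averages over the decoys and the batches.

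**Proposition 1.** *For every pool $R$, record $z$ and transcript $h$,*
$$
F_{R+z}(h)\le\exp\left(s\left(\frac\ell w+\frac{w\rho}2\right)\right)F_R(h)\le e\,F_R(h).
$$

*Proof.* We first check the parameters. If $w<1$, then $\ell/w+w\rho/2=\sqrt{2\rho\ell}$. If $w=1$, then $\rho\le2\ell$, so $\ell+\rho/2\le\ell+\sqrt{2\rho\ell}$. In both cases
$$
\frac\ell w+\frac{w\rho}2\le\Lambda=\frac1s,
$$
which gives the second inequality. Since $\ell\ge\log4>1$, it also gives $s<w$.

The transcript $h$ determines which components were opened and their dialogues $\tau_1,\tau_2,\dots$. Given the batches, the probability of $h$ is $\prod_tM_t(S_t)(\tau_t)$, however the dialogues are interleaved. Given $R$ and $G$, the batches are independent with a common law $\nu_{R,G}$. Therefore
$$
F_R(h)=\mathbb E_G\,L(R,G),\qquad L(R,G):=\prod_t\ \mathbb E_{S\sim\nu_{R,G}}M_t(S)(\tau_t).
$$
If $M_t(S)(\tau_t)=0$ for some $t$ and $S$, pure DP makes it zero for every $S$, and there is nothing to prove. Otherwise, define $c_t=c_t(R,G)$ by
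$$
1+c_t=\frac{\mathbb E_{S\sim\nu_{R,G}}M_t(S+z)(\tau_t)}{\mathbb E_{S\sim\nu_{R,G}}M_t(S)(\tau_t)}\in[e^{-\varepsilon_t},e^{\varepsilon_t}].
$$

An extra copy of $z$ enters each batch independently. It does so with probability $s$ if it lies in the pool, and with probability $w$ if it is a decoy. The same numbers $c_t$ thus describe both cases:
$$
\frac{L(R+z,G)}{L(R,G)}=\prod_t(1+sc_t),\qquad\frac{L(R,G+z)}{L(R,G)}=\prod_t(1+wc_t).
$$
Summing Lemma 2 over $t$ and using the budget gives, for every $G$,
$$
L(R+z,G)\le e^{sw\rho/2}\,L(R,G)^{1-s/w}\,L(R,G+z)^{s/w}.
$$
We now average over $G$. By Hölder's inequality and then Lemma 1,
$$
F_{R+z}(h)\le e^{sw\rho/2}\,F_R(h)^{1-s/w}\,\bigl(\mathbb E_GL(R,G+z)\bigr)^{s/w}\le e^{sw\rho/2+s\ell/w}\,F_R(h).\qquad∎
$$

When $\rho\ge2\ell$, the exponent in Proposition 1 is $s\sqrt{2\rho\log(N/\beta)}$. This is the leading term of advanced composition at $\delta=\beta/N$, including its constant.

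*Proof of Theorem 1.*

**Privacy.** Let $\theta=\varepsilon/2\le1/2$, and let $R$ be the pool drawn from $x$. The probabilities of a transcript $h$ under $x$ and $x+z$ are
$$
P_x(h)=\mathbb E_RF_R(h),\qquad P_{x+z}(h)=(1-\theta)\,\mathbb E_RF_R(h)+\theta\,\mathbb E_RF_{R+z}(h).
$$
Proposition 1 gives $0\le F_{R+z}\le eF_R$. Hence
$$
e^{-2\theta}P_x(h)\le(1-\theta)P_x(h)\le P_{x+z}(h)\le\bigl(1+(e-1)\theta\bigr)P_x(h)\le e^{2\theta}P_x(h).
$$

**Faithfulness.** With probability $1-\beta$ there are no decoys. Given this event, the algorithm is the ideal curator of a sampling scheme with rate $\theta s=\varepsilon/(2\Lambda)$.

**Cost.** A batch needs $|R|+J$ coin flips, and $\mathbb EJ\le1$. The last statement of the theorem follows by taking $\rho=3k\varepsilon_0^2$ and $\Lambda=\ell+\sqrt{2\rho\ell}$. ∎

**Remark 1 (Individual budgets).** The proof uses the privacy of $M_t$ only for the record $z$ being added. Theorem 1 therefore still holds if the parameters $\varepsilon_t(z)$ depend on the record and the budget is met for each $z$ separately, as in individual accounting [FZ21].

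## 3 Lower Bounds for Pure Composition

We now show that no curator improves on (1). The curator below may read the code of the components and produce its answers in any way.

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ for which the following holds. Let $N\ge N_0$, $k\ge4$, $\varepsilon,\varepsilon_0\le1$ and $q\varepsilon_0\ge N^{-1/8}$. Suppose that a curator is $\varepsilon$-DP and $(q,1/4)$-faithful for analysts who submit at most $k$ components, each $\varepsilon_0$-DP. Then*
$$
\varepsilon\ge c\,q\min\left\{k\varepsilon_0,\ \log N+\varepsilon_0\sqrt{k\log N}\right\}.
$$

**Lower-bound intuition.** If deleting $u$ records erases a secret, then an $\varepsilon$-DP curator can reveal only about $\varepsilon u$ nats of it. We construct secrets that honest execution does reveal. In the first construction, the secret is a single record that is repeated a few times, and weak evidence about it accumulates over all $k$ components. In the second, the whole dataset is a codeword, and each component decodes one bit of the message from its batch. Neither analyst is adaptive.

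Throughout this section, the hypotheses of Theorem 2 hold, $N_0$ is sufficiently large, and $\lambda=\log N$. We begin with a form of the standard packing argument [HT10].

**Lemma 3.** *Let $V$ be a random secret, independent of the analyst's coins. Suppose that deleting at most $u$ records turns the dataset $x_V$ into a fixed dataset $x_0$. If every fixed guess is accepted with probability at most $p$ over $V$, then the analyst's guess is accepted with probability at most $e^{\varepsilon u}p$.*

*Proof.* For each value of $V$, replacing $x_V$ by $x_0$ changes the acceptance probability by a factor of at most $e^{\varepsilon u}$. On $x_0$, the guess is independent of $V$. ∎

**Lemma 4 (A Repeated Record).** *Let $A=10^5$. If $k\ge A\lambda$, then $\varepsilon\ge q\varepsilon_0\sqrt{k\lambda}/(4A)$.*

*Proof.* Set
$$
u=\left\lceil\frac{A\sqrt\lambda}{q\varepsilon_0\sqrt k}\right\rceil,\qquad\mu=uq,\qquad b=\lceil12/q\rceil .
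$$
Choose disjoint blocks $\mathcal X_1,\dots,\mathcal X_b$ of the universe, each of size $K=\lfloor N/b\rfloor$. Draw $z_j$ uniformly and independently from $\mathcal X_j$. The dataset consists of $u$ copies of each $z_j$.

The analyst draws independent uniform signs $\sigma_t(z)$ for $t\le k$ and $z\in\mathcal X$. For each block $j$, component $M_t$ releases
$$
y_{t,j}=\sum_{z\in S,\ z\in\mathcal X_j}\sigma_t(z)+\xi_{t,j},
$$
where the $\xi_{t,j}$ are independent Laplace variables of scale $1/\varepsilon_0$. A record changes at most one coordinate, by one, so $M_t$ is $\varepsilon_0$-DP. The guess $\hat z_j$ maximizes the score $\sum_t\sigma_t(z)y_{t,j}$ over $z\in\mathcal X_j$.

*Some block is well sampled.* Consider the ideal curator and fix a block $j$. Let $n_t\sim\mathrm{Bin}(u,q)$ be the number of copies of $z_j$ in batch $t$. Put
$$
T=\sum_tn_t,\qquad D=T-\frac{\sum_tn_t^2}{2(1+\mu)} .
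$$
Since $\mathbb En_t^2\le\mu(1+\mu)$, we have $\mathbb ED\ge k\mu/2$. Also $D\le ku$, so $\Pr(D\ge k\mu/4)\ge q/4$. Different blocks are sampled independently. With probability at least $1-e^{-3}$, some block therefore has $D\ge k\mu/4$.

*The guess in that block is correct.* Condition on the secrets and the batches, and fix such a block $j$. Then $T\ge k\mu/4$ and $\sum_tn_t^2\le2(1+\mu)T$. Moreover, $k\mu\ge A\sqrt{k\lambda}/\varepsilon_0\ge A\lambda$ and $k\ge A\lambda$. It follows that
$$
\frac{k}{\varepsilon_0^2}\le\frac{16T^2}{A^2\lambda},\qquad\sum_tn_t^2\le\left(\frac8{k\mu}+\frac8k\right)T^2\le\frac{16T^2}{A\lambda}.
$$

The score of $z_j$ has mean $T$ and variance $2k/\varepsilon_0^2$. By Chebyshev's inequality, it exceeds $T/2$ except with probability $128/(A^2\lambda)$. Next,
$$
\mathbb E\sum_ty_{t,j}^2=\sum_tn_t^2+\frac{2k}{\varepsilon_0^2}\le\frac{48T^2}{A\lambda}.
$$
By Markov's inequality, $\sum_ty_{t,j}^2\le T^2/(16\lambda)$ except with probability $768/A$. The signs of any other $z\in\mathcal X_j$ are independent of these outputs. On this event, Hoeffding's inequality shows that the score of such a $z$ reaches $T/2$ with probability at most $e^{-2\lambda}=N^{-2}$. A union bound over $z$ contributes at most $1/N$.

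Altogether, some guess is correct with probability at least $0.9$ under the ideal curator. By faithfulness, this probability is at least $1/2$ under the real curator.

*Deletion.* For each $j$, condition on the other secrets and apply Lemma 3. This gives $\Pr(\hat z_j=z_j)\le e^{\varepsilon u}/K$, and hence $be^{\varepsilon u}/K\ge1/2$. Since $b\le13N^{1/8}$, we obtain $\varepsilon u\ge\lambda/2$ for large $N$. As $\varepsilon\le1$, this forces $u\ge2$, so $u\le2A\sqrt\lambda/(q\varepsilon_0\sqrt k)$. The claim follows. ∎

The next construction adapts De's use of codes and nonlinear queries [De12] to sampled batches.

**Lemma 5 (A Codeword).** *We have $\varepsilon\ge c'q\min\{k\varepsilon_0,\lambda\}$ for an absolute constant $c'>0$.*

*Proof.* Set $d=\lceil20/\varepsilon_0\rceil$ and $n=\lceil4d/q\rceil$. Let $Q=2^a$ be the largest power of two with $Q^2\le N$, and identify $\mathbb F_Q^2$ with a subset of $\mathcal X$. Since $n=O(N^{1/8})$, there are distinct points $\omega_1,\dots,\omega_n\in\mathbb F_Q$.

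Let $B=\min\{k,ad\}\ge4$. Assign a distinct polynomial $p_v$ of degree less than $d$ to each $v\in\{\pm1\}^B$, and put
$$
x_v=\{(\omega_i,p_v(\omega_i)):i\le n\}.
$$
Any two of these datasets share fewer than $d$ records.

Write $|S\cap x_v|$ for the number of records of $S$ that lie in $x_v$. For $t\le B$, define
$$
f_t(S)=\max_{v:\,v_t=1}|S\cap x_v|-\max_{v:\,v_t=-1}|S\cap x_v| .
$$
Adding a record raises each maximum by zero or one, so $f_t$ has sensitivity at most one. Component $M_t$ adds Laplace noise of scale $1/\varepsilon_0$ to $f_t(S)$ and releases the sign. It is $\varepsilon_0$-DP.

If $S\subseteq x_v$ and $|S|\ge2d$, then $v_tf_t(S)\ge d$. An ideal batch has fewer than $2d$ records with probability at most $e^{-d/2}\le e^{-10}$. The noise has magnitude at least $d$ with probability at most $e^{-20}$. Each ideal answer is therefore wrong with probability at most $1/100$. By Markov's inequality and faithfulness, the real answers agree with $v$ in at least $0.9B$ positions with probability at least $1/2$.

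Now let $v$ be uniform. By Hoeffding's inequality, a fixed guess achieves this agreement with probability at most $e^{-0.32B}$. Deleting $n$ records turns every $x_v$ into the empty dataset, so Lemma 3 gives
$$
\varepsilon n\ge0.32B-\log2\ge B/8 .
$$
Since $n\le5d/q$, we conclude that $\varepsilon\ge(q/40)\min\{k/d,a\}$. Finally, $d\le21/\varepsilon_0$ and $a\ge\lambda/2$. ∎

*Proof of Theorem 2.* Let $\Psi=\min\{k\varepsilon_0,\ \lambda+\varepsilon_0\sqrt{k\lambda}\}$. If $k<A\lambda$, then $\Psi\le k\varepsilon_0\le A\min\{k\varepsilon_0,\lambda\}$, and Lemma 5 suffices. Otherwise, we use
$$
\Psi\le\min\{k\varepsilon_0,\lambda\}+\varepsilon_0\sqrt{k\lambda}.
$$
Lemmas 5 and 4 bound the two terms, respectively, by $O(\varepsilon/q)$. ∎

**Remark 2 (The role of thinning).** Algorithm 1 uses only an $\varepsilon/2$ fraction of the records. Any curator that changes only the batches faces a similar restriction. Suppose that it draws its batches independently of the analyst, following a sampling scheme with probability $1-\beta\ge1/2$. Let $T$ be the number of the first $k$ batches that a record joins under the scheme.

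Let each component release its batch size plus Laplace noise of scale $1/\varepsilon_0$. Given the batches, all outputs are negative with probability $2^{-k}e^{-\varepsilon_0\sum_t|S_t|}$. Comparing a one-record dataset with the empty dataset gives
$$
(1-\beta)\,\mathbb Ee^{-\varepsilon_0T}+\beta\ge e^{-\varepsilon}(1-\beta).
$$
Hence $\Pr(T\ge1/\varepsilon_0)\le2(\varepsilon+2\beta)$. Only an $O(\varepsilon+\beta)$ fraction of the records can be used that often.

## 4 Conclusion

We found the optimal cost, up to constants, of composing sampled algorithms under pure differential privacy. Once $k\varepsilon_0^2$ exceeds the length of a record, this cost obeys the square-root law of advanced composition. Attaining it requires no change to the algorithms being composed.

Our results have two main limitations. First, thinning means that the sampling error in applications is that of about $\varepsilon n$ records. We do not know whether a curator that inspects the components can attain (1) while staying faithful to independent batches. Second, the components must themselves be pure. Whether an arbitrary interactive $(\varepsilon,\delta)$-DP mechanism can be made pure with polylogarithmic overhead remains open.

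## References

- [Bla23] G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.
- [BNS18] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS 2018.
- [BNSSSU16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016; arXiv:1511.02513.
- [BV19] V. Balcer, S. Vadhan. Differential privacy on finite computers. Journal of Privacy and Confidentiality, 2019.
- [De12] A. De. Lower bounds in differential privacy. TCC 2012.
- [DF18] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
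- [FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
- [GKM24] B. Ghazi, R. Kumar, P. Manurangsi. Pure-DP aggregation in the shuffle model: error-optimal and communication-efficient. ITC 2024.
- [GTZ26] N. Gogate, K. Tomashevsky, S. Zhou. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM Journal on Computing, 2011.
- [KOV15] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.
- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
- [Mir17] I. Mironov. Rényi differential privacy. CSF 2017.
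- [RKL26] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
- [Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

# Appendix

## A Additional Related Work

**Purification.** Mixing an output with the uniform distribution removes $\delta$ once $\delta$ is small compared with the inverse of the number of outputs [BV19]. Gogate, Tomashevsky and Zhou [GTZ26] apply this to whole output streams. Lin et al. [LWMW25] treat continuous outputs and purify iterative algorithms whose final output has moderate dimension. These methods pay for the size of what is released, whereas ours pays for the size of one record. In the noninteractive local model, Bun, Nelson and Stemmer [BNS18] give a generic purification by rejection sampling.

**Linear queries.** The $K$-norm mechanism [HT10] gives a $\sqrt{k\log N}$ rate for a fixed workload of linear queries. Fitzsimons [Fit26] proves the square-root accuracy rate for pure query release conjectured by Nikolov and Ullman. Zou [Zou26] obtains a square-root rate with an efficient algorithm based on smoothing the input, and is the closest precedent for modifying the input. Theorem 1 assumes no linear structure and never enumerates the universe.

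**Related proof ideas.** Randomly dropping inputs and adding dummy messages are used to obtain pure DP for summation in the shuffle model [GKM24]. Our use of Hölder's inequality resembles probability preservation for Rényi DP [Mir17]. Blanc [Bla23] uses a fresh subsample for each query to control overfitting.

## B Consequences for Learning

In this appendix, the dataset consists of $n$ independent samples from a distribution $P$. As before, $\varepsilon\le1$, $\beta\le1/2$ and $\ell=\log(N/\beta)$.

### B.1 Many Tasks on One Sample

**Corollary 1.** *Let $k\ge\ell$, and let $M_1,\dots,M_k$ be fixed $1$-DP algorithms. Suppose that each fails at its task with probability at most $\gamma$ when given any number $m'\ge m$ of samples from $P$. If $n\ge16m\sqrt{k\ell}/\varepsilon$, then Algorithm 1 is $\varepsilon$-DP and solves all $k$ tasks except with probability $\beta+k(\gamma+e^{-m/4})$.*

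*Proof.* Take $\rho=3k$ and $\Lambda=4\sqrt{k\ell}\ge\ell+\sqrt{6k\ell}$, so that $qn\ge2m$. Given that there are no decoys, each batch is an i.i.d. sample from $P$ of size $\mathrm{Bin}(n,q)$. This size is below $m$ with probability at most $e^{-m/4}$. A union bound finishes the proof. ∎

Basic composition needs order $mk/\varepsilon$ samples for the same conclusion, and is the better choice when $k<\ell$. The corollary applies, for example, to making $k$ private predictions [DF18] with an arbitrary underlying learner.

### B.2 Adaptive Low-Sensitivity Queries

A function $f:\mathcal X^m\to\mathbb R$ is *$\Delta$-sensitive* if replacing one argument changes it by at most $\Delta$. We write $f(P)$ for its mean under $P^m$.

**Corollary 2.** *There is an absolute constant $C$ for which the following holds. Let $\alpha\in(0,1/2]$, $\gamma=\log(k/(\alpha\beta))$ and $m\ge C\gamma/\alpha^2$. Suppose that*
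$$
n\ge\frac C\varepsilon\left(m\ell+\frac{\gamma\sqrt{k\ell}}\alpha+\frac{\gamma^{3/2}\sqrt k}{\alpha^2}\right).
$$
*Then an $\varepsilon$-DP curator can answer $k$ adaptive $(1/m)$-sensitive queries $f_t$, evaluating each once, so that every answer is within $\alpha$ of $f_t(P)$ with probability at least $1-5\beta$.*

The Laplace mechanism with basic composition needs $n$ linear in $k$. The $\sqrt k$ dependence in Corollary 2 matches that of the efficient approximate-DP mechanism of [BNSSSU16].

The proof uses two known results, both for adjacency by replacement of one record.

- *Advanced composition* [DRV10]. An adaptive composition of $k$ mechanisms that are $\eta$-DP is $\bigl(\eta\sqrt{2k\log(1/\delta)}+k\eta(e^\eta-1),\ \delta\bigr)$-DP.
- *Generalization* [BNSSSU16, Theorem 7.2]. Let $\varepsilon'<1/3$, $\delta<\varepsilon'/4$ and $r\ge(\varepsilon')^{-2}\log(4\varepsilon'/\delta)$. Suppose that an $(\varepsilon',\delta)$-DP algorithm maps $R\sim P^r$ to a $(1/r)$-sensitive function $g$ on $\mathcal X^r$. Then $\Pr(|g(R)-g(P)|\ge18\varepsilon')<\delta/\varepsilon'$.

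*Proof.* Component $M_t$ pads its batch to size $m$ with a fixed record if necessary. It draws a uniform ordered $m$-tuple without replacement and releases $f_t$ of that tuple plus Laplace noise of scale $\alpha/(3\gamma)$.

The tuples drawn from $S$ and $S+z$ can be coupled to differ in at most one position. Hence $M_t$ is $\varepsilon_0$-DP with $\varepsilon_0=3\gamma/(m\alpha)\le1$. Run Algorithm 1 with $\rho=3k\varepsilon_0^2$ and
$$
\Lambda=\ell+\sqrt{2\rho\ell}+C_1\varepsilon_0\sqrt{k\gamma}/\alpha,
$$
where $C_1$ is a large constant. Theorem 1 gives privacy. For $C$ large enough, the bound on $n$ gives $qn\ge2m$.

With probability $1-\beta$ there are no decoys, and we condition on this event. When $|R|=r\ge m$, let $\bar f_t(R)$ be the average of $f_t$ over ordered $m$-tuples of distinct positions in $R$. This function is $(1/r)$-sensitive and has mean $f_t(P)$ under $P^r$. We show that each of the following events has probability at most $\beta$.

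1. *Some batch has fewer than $m$ records.* The probability is at most $ke^{-m/4}\le\beta$.
2. *Some noise variable exceeds $\alpha/3$ in magnitude.* The probability is at most $ke^{-\gamma}\le\beta$.
3. *For some batch of size at least $m$, the value of $f_t$ on the tuple differs from $\bar f_t(R)$ by more than $\alpha/3$.* Given $R$, the past and the batch size, the tuple is uniform without replacement from $R$. Revealing its entries in order gives a martingale with increments at most $2/m$, since swapping two records changes at most two positions. Azuma's inequality bounds the probability by $2ke^{-m\alpha^2/72}\le\beta$.
4. *The pool has size $r\ge m$, and $|\bar f_t(R)-f_t(P)|\ge\alpha/3$ for some $t$.* Given $r$, we have $R\sim P^r$. Including its batch sampling, each component is $(4\varepsilon_0/\Lambda)$-DP under replacement of a record of $R$. Put $\varepsilon'=\alpha/54$ and $\delta=\alpha\beta/(300k)$. For $C_1$ large enough, advanced composition shows that the choice of $f_t$ is $(\varepsilon',\delta)$-DP in $R$. The generalization theorem and a union bound give probability at most $k\delta/\varepsilon'\le\beta$.

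Outside these events, every answer is within $\alpha$ of $f_t(P)$. ∎
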